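# Tight Conditional Space Bounds for the MAXCUT and COLORING Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the work space that a deterministic polynomial-time algorithm needs to find an $\epsilon$-optimal solution of the semidefinite relaxations of MAXCUT and COLORING. The graph has $n$ nodes, the input is read-only, the output is write-only, and $\epsilon=n^{-c}$ for an arbitrary constant $c>0$. We show that $O(n\log n)$ bits suffice for MAXCUT and $\tilde O(\min\{n/\epsilon^2,n^2\})$ bits suffice for COLORING.

Our main result is that neither bound can be lowered by a factor $n^{\Omega(1)}$, unless reachability in directed graphs with $N$ nodes and arcs in total can be decided in polynomial time and space $N^{1-\Omega(1)}$. For COLORING this holds even on vector 3-colorable graphs. Subject to the hypothesis on reachability, we thus obtain the exact space exponent of both programs at every inverse-polynomial accuracy. For estimating only the optimal value of the COLORING program, we prove the weaker conditional bound $\min\{n/\epsilon,n^2\}^{1-o(1)}$.

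## 1 Introduction

A semidefinite program asks for a positive semidefinite matrix that optimizes a linear function under linear constraints. Two such programs are central to approximation algorithms: the relaxation of MAXCUT due to Goemans and Williamson [8], and the relaxation of COLORING due to Karger, Motwani, and Sudan [9]. For a graph with $n$ nodes and $m$ edges, each has an $n\times n$ matrix as its variable. On large graphs memory is therefore a serious obstacle.

Klein and Lu [11] took up the space complexity of these programs. They combined their earlier iterative method [10] with Pataki's rank reduction [17]. This solves the MAXCUT relaxation in space $O(m+n^{1.5})$ and the COLORING relaxation in space $O(m)+\tilde O(\epsilon^{-2}n^{1.5})$, where space counts real numbers and $O(m)$ is the input. The first bound is independent of the accuracy $\epsilon$, whereas the second grows as $\epsilon^{-2}$.

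Later algorithms use less memory. Yurtsever et al. [20] maintain a sketch of the solution. Ding et al. [5] recover it from the dual under regularity assumptions. Shinde, Narayanan, and Saunderson [18] implement the Goemans–Williamson algorithm with $O(n)$ numbers beyond the input, and they extend their approach to MAX $k$-CUT [19].

Much less is known about how much space is *necessary*. Storage is called optimal in [5] when it matches the size of a factored solution. However, an algorithm with write-only output never has to hold its solution. The closest lower bound we know is an observation of Liu, Nguyen, and Yang [15]. Solving linear systems with entrywise multiplicative accuracy in polynomial time and space $n^{0.99}$ would give such an algorithm for directed reachability. That accuracy detects arbitrarily small nonzero entries, so the observation does not apply to an additive error such as $n^{-0.01}$. Hardness results for structured linear systems and flow problems [13, 6] concern time rather than space.

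In this paper we determine the space exponents of both relaxations. Some assumption is unavoidable, since both could be solved in logarithmic space if $\mathrm L=\mathrm P$. We use the following one.

> **Reachability hypothesis.** There is no $\delta>0$ for which a deterministic polynomial-time algorithm decides, in $O(N^{1-\delta})$ bits of work space, whether one node can reach another in a directed graph with $N$ nodes and arcs in total.

The best polynomial-time algorithm known, by Barnes, Buss, Ruzzo, and Schieber [2], uses space $N/2^{\Theta(\sqrt{\log N})}$; see [3] for a recent account. Their tradeoff is optimal in a restricted model [7]. Our $N$ counts arcs, so the hypothesis is about sparse graphs. It is formally stronger than the version that counts only nodes.

Under this hypothesis the difference between the two bounds of Klein and Lu is inherent. The factor $n^{1.5}$ can be lowered to $n$ and no further, and the factor $\epsilon^{-2}$ for COLORING is necessary until the space reaches $n^2$.

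## 2 Overview

All algorithms are deterministic, and space is counted in bits. The problems are defined in §3.

### 2.1 MAXCUT

**Theorem 1** Fix $c>0$ and let $\epsilon=n^{-c}$.

1. The MAXCUT relaxation can be solved to accuracy $\epsilon$ in polynomial time and space $O(n\log n)$.
2. Under the reachability hypothesis, it cannot be solved to accuracy $\epsilon$ in polynomial time and space $O(n^{1-\delta})$ for any $\delta>0$.

The first part is close to what is known [18], and we include it for completeness.

The difficulty in the second part is that reachability can depend on a single arc, while an $\epsilon$-optimal solution may be wrong on polynomially many edges. We overcome it by storing the arcs on which the solution is wrong. There are few enough of them to fit in sublinear space. We double their weights and call the solver again, as in Clarkson's algorithm for linear programming [4].

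### 2.2 COLORING

**Theorem 2** Fix $c>0$ and let $\epsilon=n^{-c}$.

1. The COLORING relaxation can be solved to accuracy $\epsilon$ in polynomial time and space $O\big((n+\min\{m,\ n\epsilon^{-2}\log(2/\epsilon)\})\log n\big)$.
2. Under the reachability hypothesis, it cannot be solved to accuracy $\epsilon$ in polynomial time and space $O(n^{1+\min\{2c,1\}-\delta})$ for any $\delta>0$. This holds even for algorithms that work only on vector 3-colorable graphs.

For the lower bound we must fit about $n/\epsilon^2$ variables into a graph with $n$ nodes. We store them in the inner products between about $\epsilon^{-2}$ row vectors and about $n$ column vectors. Each stored number is then only slightly larger than $\epsilon$.

Moving these numbers around requires linear relations among the vectors. A graph enforces such relations only up to an error of length $\sqrt\epsilon$, which can destroy any one stored number. We therefore force the rows and columns to be orthogonal in groups, so that one error vector can affect only a small fraction of a group. Pseudorandom signs make this orthogonality attainable. The numbers that are destroyed are handled by reweighting, as for MAXCUT.

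### 2.3 The optimal value

The lower bounds above are for finding a solution. For the value alone we prove the following.

**Theorem 3** Fix $c,\delta>0$. Under the reachability hypothesis, no polynomial-time algorithm using space $O(n^{1+\min\{c,1\}-\delta})$ distinguishes vector 3-colorable graphs from graphs whose COLORING relaxation has value greater than $-1/2+n^{-c}$.

This exponent is tight for $c\ge1$. For $c<1$ we do not know whether it is. Our lower bounds do not address constant $\epsilon$, nor the MAXCLIQUE problem on perfect graphs considered in [11].

### 2.4 Outline

Section 3 gives preliminaries, and Section 4 proves the upper bounds. Section 5 reduces reachability to a problem that tolerates errors, and Section 6 applies the reduction to MAXCUT. Sections 7, 8, and 9 encode the error-tolerant problem as a COLORING relaxation. Sections 10 and 11 complete the proofs of Theorems 2 and 3.

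## 3 Preliminaries

A *correlation matrix* is a positive semidefinite matrix with unit diagonal, that is, the Gram matrix of a set of unit vectors. Both relaxations range over the correlation matrices $X$ indexed by the nodes of an unweighted graph.

- The MAXCUT relaxation maximizes $\sum_{uv\in E}(1-X_{uv})/2$. A matrix is *$\epsilon$-optimal* if it is within $\epsilon m$ of the optimum.
- The COLORING relaxation minimizes $\max_{uv\in E}X_{uv}$. A matrix is *$\epsilon$-optimal* if it is within $\epsilon$ of the optimum.

To *solve a relaxation to accuracy $\epsilon$* is to print the entries of an $\epsilon$-optimal matrix, each with additive error at most $\epsilon$. An algorithm that prints the vectors instead yields such an algorithm.

An *$\epsilon$-coloring* assigns unit vectors to the nodes so that adjacent nodes have inner product at most $-1/2+\epsilon$. A graph is *vector 3-colorable* if it has a $0$-coloring.

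We write $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$. We use $|x|$ for Euclidean length, $\|A\|$ for the operator norm, and $\|A\|_F$ for the Frobenius norm. The notation $\tilde O$ hides polylogarithmic factors.

We compose procedures without storing the strings passed between them. Each bit is recomputed when it is needed. For a constant number of procedures the space bounds add, up to a logarithmic term, and the time remains polynomial. A procedure that is guaranteed only on some inputs is stopped when it exceeds its time or space bound.

The next lemma is folklore; see [15] for a faster method.

**Lemma 1** The determinant of an $n\times n$ integer matrix with entries of magnitude $n^{O(1)}$ can be computed in polynomial time and space $O(n\log n)$.

**Proof** Let $p>n$ be a prime with $O(\log n)$ bits. The traces of the first $n$ powers of the matrix modulo $p$ can be found by matrix–vector products, storing two vectors at a time. Newton's identities then give the determinant modulo $p$. The determinant has $O(n\log n)$ bits, so we can accumulate it by Chinese remaindering, one prime at a time. $\square$

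## 4 The algorithm for both relaxations

Consider constraints $A_j\bullet X\le b_j$, where $|b_j|\le1$ and $A_j$ is a symmetric matrix whose entries have absolute values summing to at most one. Assume that they include $X_{ii}\le1$ and $-X_{ii}\le-1$ for every $i$. Let $0<\zeta\le1$ and $\eta=\zeta/16$.

The following procedure is coordinate ascent on the dual of a log-determinant problem, in the manner of [12]. It keeps a counter $y_j$ for each constraint, initially zero, and repeats these steps.

1. Let $S=I+\eta\sum_jy_jA_j$ and $X=S^{-1}$.
2. If some $X_{ii}>2$, let $j$ be the constraint $X_{ii}\le1$. Otherwise let $j$ be any constraint with $A_j\bullet X\ge b_j+\zeta$. If there is none, return $X$.
3. Increase $y_j$ by one.

**Lemma 2** The matrix $S$ remains positive definite. If some correlation matrix satisfies all the constraints, the procedure returns after at most $64n\zeta^{-2}\ln(4/\zeta)$ increments.

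**Proof** Let $f=\ln\det S-\eta\sum_jy_j(b_j+\zeta/2)$, which is initially zero. We claim that an increment keeps $S$ positive definite and raises $\ln\det S$ by at least $\eta(b_j+\zeta)-4\eta^2$.

If $X_{ii}>2$, the gain is $\ln(1+\eta X_{ii})\ge2\eta-4\eta^2$, which suffices. Otherwise let $E=X^{1/2}A_jX^{1/2}$. Then
$$\|E\|_F\le\sum_{u,v}|(A_j)_{uv}|\sqrt{X_{uu}X_{vv}}\le2,$$
so $I+\eta E$ is positive definite. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the gain $\ln\det(I+\eta E)$ is at least $\eta A_j\bullet X-4\eta^2$. This proves the claim. Each increment therefore raises $f$ by at least $\eta\zeta/2-4\eta^2=\zeta^2/64$.

Let $X^*$ be a feasible correlation matrix, and let $\hat X=(1-\zeta/4)X^*+(\zeta/4)I$. Then $A_j\bullet\hat X\le b_j+\zeta/2$ for all $j$. From $\ln\det(S\hat X)\le S\bullet\hat X-n$ we obtain $f\le-\ln\det\hat X\le n\ln(4/\zeta)$. $\square$

When the procedure returns, divide $X$ by $1+\zeta$ and raise its diagonal entries to one. The result is a correlation matrix that satisfies every constraint to within $2\zeta$.

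For COLORING we use the constraints $X_{uv}\le b$ for the edges $uv$. For MAXCUT we use the single constraint $\frac1m\sum_{uv\in E}X_{uv}\le b$. Let $\zeta$ be a power of two in $(\epsilon/8,\epsilon/4]$. Try the multiples $b$ of $\zeta$ in $[-1,1]$ in increasing order, stopping each run at the bound of Lemma 2. The first run that returns gives an $\epsilon$-optimal matrix.

We store only the nonzero counters, at $O(\log n)$ bits each. Their number is at most the number of constraints, and also at most the number of increments. The entries of $X$ are computed when needed by Cramer's rule and Lemma 1. This proves the first parts of Theorems 1 and 2.

## 5 Reachability from inexact potentials

We begin with the reduction of [2] from reachability to short distances.

**Lemma 3** Suppose that "is the distance from $x$ to $y$ at most $j$?" can be answered for all $j\le\lambda$ in polynomial time and space $Z$. Then reachability can be decided in polynomial time and space $Z+O((N/\lambda+1)\log N)$.

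**Proof** For each offset $0\le i<\lambda$, we store the start node and then, level by level, the nodes at distance $i,i+\lambda,i+2\lambda,\ldots$ from it. We abandon an offset that needs more than $N/\lambda+1$ nodes. Some offset is not abandoned.

The first level is found by direct queries. Suppose the levels up to $d$ are stored, and let $j\in\{\lambda-1,\lambda\}$. A node has distance at most $d+j$ from the start exactly when it is within distance $j$ of a stored node. This identifies the next level. Once a level is empty, the same test identifies all reachable nodes. $\square$

A *network* $H$ is a loopless directed multigraph with two distinguished nodes $s\ne t$, such that no arc enters $s$. Let $W$ be its number of arcs. We ignore isolated nodes other than $s$ and $t$.

A *potential* is a real function $\pi$ on the nodes with $\pi(s)=1$ and $\pi(t)=0$. Its *cost* is
$$\sum_{(u,v)}\max\{0,\pi(u)-\pi(v)\},$$
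where arcs are counted with multiplicity. If $t$ is not reachable from $s$, the indicator of the reachable set has cost zero. The next lemma shows that even a very inexact substitute for this indicator is hard to find.

**Lemma 4** Let $\gamma,\delta>0$. Suppose a polynomial-time algorithm using space $O(W^{1-\delta})$ prints a potential of cost at most $W^{1-\gamma}$ for every large network in which $t$ is not reachable from $s$. Then the reachability hypothesis is false.

**Proof** We may assume that $\gamma,\delta\le1$ and that $N$ is large. Let $\theta=\min\{\gamma,\delta\}/8$ and $\lambda=\lceil N^\theta\rceil$. By Lemma 3 it suffices to answer distance queries with $1\le j\le\lambda$ in space $O(N^{1-\theta})$.

Given a query $(x,y,j)$, form the *layered network*. Its nodes are the pairs $(u,i)$ with $0\le i\le j$. It has an arc from $(u,i)$ to $(v,i+1)$ whenever $u=v$ or $(u,v)$ is an arc. Let $s=(x,0)$ and $t=(y,j)$. Add arcs on new nodes so that there are exactly $W_0=\lambda N$ arcs. The query asks whether there is a path from $s$ to $t$, and any such path has at most $\lambda$ arcs.

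Give every arc multiplicity one, and repeat the following $R=\lambda\lceil\log_2W_0+2\rceil$ times.

1. Run the algorithm on the current network, which has $W$ arcs. If it does not print a potential $\pi$ of cost at most $W^{1-\gamma}$, answer "yes."
2. Call an arc $(u,v)$ *steep* if $\pi(u)-\pi(v)\ge1/\lambda$. Double the multiplicity of every steep arc.

If all $R$ rounds are completed, answer "no."

A round adds at most $\lambda W^{1-\gamma}$ arcs. As long as $W\le2W_0$, the number of arcs added so far is at most
$$R\lambda(2W_0)^{1-\gamma}=O(\lambda^3N^{1-\gamma}\log N)=O(N^{1-5\theta}\log N).$$
This is less than $W_0$, so $W\le2W_0$ throughout.

The answer "yes" is correct by the guarantee on the algorithm. Suppose now that there is a path from $s$ to $t$. It contains a steep arc in every round. If all rounds were completed, one of its arcs would have multiplicity at least $2^{R/\lambda}\ge4W_0$, which is impossible. So the answer "no" is also correct.

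We store only the multiplicities that exceed one, keeping the old table until the new one is complete. This takes $O(N^{1-5\theta}\log^2N)$ bits. The algorithm itself uses $O((\lambda N)^{1-\delta})=O(N^{1-7\theta})$ bits. $\square$

## 6 The lower bound for VECTOR MAXCUT

We prove the second part of Theorem 1. We may assume that $c\le1$. Given a network $H$, build a graph on its nodes as follows. For each arc $(u,v)$, add

- new nodes $p,q,z$, the edges $pu$ and $qs$, and a clique on $\{v,p,q,z\}$;
- a path from $s$ to $t$ with three edges and two new nodes.

The graph has $\Theta(W)$ nodes, and it is an edge-disjoint union of $6W$ cliques of sizes two and four. For unit vectors $x_v$, let $x_Q$ be the sum of the vectors in a clique $Q$. The contribution of $Q$ to the objective is $(|Q|^2-|x_Q|^2)/4$.

Suppose $t$ is not reachable from $s$. Assign $1$ to the reachable nodes of $H$ and $-1$ to the others. For an arc $(u,v)$ we have $x_v-x_u\in\{0,2\}$. We can therefore set $x_p=-x_u$, $x_q=-1$, and $x_z=1+x_u-x_v$. Signs alternate along the added paths. Every $x_Q$ is then zero.

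It follows that the vectors of an $\epsilon$-optimal matrix $X$ satisfy $\sum_Q|x_Q|^2=O(\epsilon W)$. By Cauchy–Schwarz, $\sum_Q|x_Q|=O(\sqrt\epsilon\,W)$. Averaging over the $W$ paths gives $|x_s+x_t|=O(\sqrt\epsilon)$.

For an arc $(u,v)$, the vector $x_v-x_u-x_s+x_z$ is a signed sum of the three vectors $x_Q$ added for it in the first item. Take the inner product with $x_s$ and use $X_{sz}\le1$. This shows that $X_{su}-X_{sv}$ is at most the sum of the lengths of those three vectors.

Let $\pi(v)=(1+X_{sv})/2$, using the printed value of $X_{sv}$, and then reset $\pi(s)=1$ and $\pi(t)=0$. The cost of $\pi$ is $O(\sqrt\epsilon\,W)$, which is at most $W^{1-c/3}$ for large $W$. Thus a solver using space $O(n^{1-\delta})$ meets the assumption of Lemma 4. $\square$

## 7 Vector systems as graphs

We first show how a graph can enforce a relation $p+q=r+r'$ among four of its nodes, which need not be distinct. The *rectangle gadget* adds four nodes $o_1,\ldots,o_4$ and the triangles
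$$\{p,o_1,o_2\},\quad\{r',o_2,o_3\},\quad\{q,o_3,o_4\},\quad\{r,o_4,o_1\}.$$
We use the same symbol for a node and its vector. A *fresh* vector is one that is orthogonal to all vectors chosen before it.

**Lemma 5**

1. In an $\epsilon$-coloring of the gadget, $|p+q-r-r'|=O(\sqrt\epsilon)$.
2. Unit vectors with $p+q=r+r'$ and $|\langle p-q,r-r'\rangle|\le|p+q|^2$ extend to a $0$-coloring of the gadget.

**Proof** The sum of the vectors of a triangle has squared length at most $3+6(-1/2+\epsilon)=6\epsilon$. The vector $p+q-r-r'$ is a signed sum of four such sums. This proves the first statement.

For the second, write $p,q=z\pm(u+v)$ and $r,r'=z\pm(u-v)$. Since all four are unit vectors, $z,u,v$ are pairwise orthogonal. The hypothesis says that $|u|^2-|v|^2=2\mu|z|^2$ for some $\mu\in[-1/2,1/2]$. For a fresh vector $f$, put
$$o_1,o_3=-(\tfrac12-\mu)z+f\mp u,\qquad o_2,o_4=-(\tfrac12+\mu)z-f\mp v.$$
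These four vectors have equal length, which is at most one when $f=0$. Choose $|f|$ to make the length one. Every triangle then consists of unit vectors that sum to zero, so its inner products are $-1/2$. $\square$

A *vector system* has unknown unit vectors $x_1,\ldots,x_K$ and two kinds of conditions:

- *relations* $\pm x_i\pm x_j=x_k+x_l$;
- *sign constraints* $\langle x_i,x_j\rangle\le0$ or $\langle x_i,x_j\rangle=0$, for ordered pairs $i\ne j$.

A *solution* satisfies all of them. We also require of a solution that $p-q$ be orthogonal to $r-r'$ in each relation $p+q=r+r'$.

**Lemma 6** From a vector system with $K$ unknowns and $O(K)$ relations, we can compute in logarithmic space a graph with at least $K$ and at most $O(K)$ nodes and the following properties.

1. If the system has a solution, the graph is vector 3-colorable.
2. Every $\epsilon$-coloring gives vectors $x_i,x_i'$ with $|x_i|=1+O(\sqrt\epsilon)$ and $|x_i-x_i'|=O(\sqrt\epsilon)$. The $x_i$ satisfy each relation up to a vector of length $O(\sqrt\epsilon)$. Each sign constraint $(i,j)$ holds for $\langle x_i,x_j'\rangle$ up to $O(\epsilon)$.

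Here $x_i$ is $1/\sqrt2$ times the difference of the vectors of two designated nodes.

It is essential that the error in the sign constraints is $O(\epsilon)$ rather than $O(\sqrt\epsilon)$.

**Proof** Add three indices $k_1,k_2,k_3$ and an index $0$. For every index $i$, create nodes $P_i^+,P_i^-,Q_i^+,Q_i^-$. Create also a triangle $\tau_1,\tau_2,\tau_3$ and a node $\rho$. Use rectangle gadgets for the following relations.

- (a) $P_i^++P_i^-=P_0^++P_0^-$ and $Q_i^++Q_i^-=Q_0^++Q_0^-$, for $i\ne0$.
- (b) $P_i^++Q_i^-=P_i^-+Q_i^+$, for $i\ne0$.
- (c) $\tau_j+P_{k_j}^-=\rho+P_{k_j}^+$, for $j=1,2,3$.
- (d) Each relation of the system, with $\pm x_i$ replaced by $P_i^\pm$.

For every $i$, including $0$, join both nodes $P_i^\pm$ to both nodes $Q_0^\pm$, and join both nodes $Q_i^\pm$ to both nodes $P_0^\pm$. Complete each of these edges to a triangle with a new node.

Finally, for a constraint $\langle x_i,x_j\rangle\le0$, add the edges $P_i^+Q_j^+$ and $P_i^-Q_j^-$. For an equality, add also $P_i^+Q_j^-$ and $P_i^-Q_j^+$.

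Suppose the system has a solution. Choose fresh unit vectors $e,f,f',\rho$. Choose unit vectors $\tau_j$ that sum to zero in a further orthogonal plane. Let $x_{k_j}=(\tau_j-\rho)/\sqrt2$, and put
$$P_i^\pm=\frac{e\pm x_i}{\sqrt2},\quad Q_i^\pm=\frac{-e\pm x_i}{\sqrt2}\quad(i\ne0),\qquad P_0^\pm=\frac{e\pm f}{\sqrt2},\quad Q_0^\pm=\frac{-e\pm f'}{\sqrt2}.$$
All the relations hold. In (a), (b), and (d) we have $\langle p-q,r-r'\rangle=0$. In (c) this inner product is $-1$ and $|p+q|^2=1$. So Lemma 5 applies to every gadget.

The edges at $P_0^\pm$ and $Q_0^\pm$ described above have inner product exactly $-1/2$, so their triangles can be completed. The edges for sign constraints have inner product $-1/2\pm\langle x_i,x_j\rangle/2\le-1/2$. This proves the first statement.

Now take an $\epsilon$-coloring. Write $P_i^\pm=c_i\pm x_i/\sqrt2$ and $Q_i^\pm=c_i'\pm x_i'/\sqrt2$. By (a) and (b), the vectors $c_i-c_0$, $c_i'-c_0'$, and $x_i-x_i'$ have length $O(\sqrt\epsilon)$ for $i\ne0$. The claim about relations then follows from (d).

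Since $|x_i|^2=2(1-|c_i|^2)$, all the numbers $|x_i|^2$ agree up to $O(\sqrt\epsilon)$. By (c),
$$2\sum_j|x_{k_j}|^2=\sum_j|\tau_j-\rho|^2+O(\sqrt\epsilon)=6+O(\sqrt\epsilon).$$
Hence $|x_i|=1+O(\sqrt\epsilon)$.

The three inner products in a triangle sum to at least $-3/2$, so each of them is $-1/2+O(\epsilon)$. Therefore $\langle c_i,c_0'\rangle$, $\langle c_0,c_j'\rangle$, and $\langle c_0,c_0'\rangle$ are all $-1/2+O(\epsilon)$. It follows that
$$\langle c_i,c_j'\rangle=\langle c_i,c_0'\rangle+\langle c_0,c_j'\rangle-\langle c_0,c_0'\rangle+\langle c_i-c_0,c_j'-c_0'\rangle=-\tfrac12+O(\epsilon).$$
The edges $P_i^+Q_j^+$ and $P_i^-Q_j^-$ give $2\langle c_i,c_j'\rangle+\langle x_i,x_j'\rangle\le-1+2\epsilon$. So $\langle x_i,x_j'\rangle\le O(\epsilon)$. For an equality, the other two edges give the opposite bound. $\square$

## 8 Tests and their average error

A *combination* is an expression $\phi=\pm x_i\pm x_j\pm x_k\pm x_l$, with repetitions allowed. A *test* is a condition $\langle x,\phi\rangle\le0$ or $\langle x,\phi\rangle=0$ on an unknown $x$. We now add tests to vector systems, at a cost of $O(1)$ unknowns and relations for each *distinct* combination.

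To *split* two signed unknowns $p,q$ is to introduce unknowns $r,r'$ and the relation $p+q=r+r'$. Split the first two terms of $\phi$ into $r_1,r_1'$ and the last two into $r_2,r_2'$. Then split $r_1,r_2$ into $p_1,p_2$, and split $r_1',r_2'$ into $p_3,p_4$. Replace each test on $x$ and $\phi$ by the four corresponding sign constraints on $x$ and $p_k$.

Unit vectors that satisfy the tests extend to these new unknowns. In each split, take $r,r'=(p+q)/2\pm f$ for a fresh $f$ of suitable length. Then $r-r'$ is orthogonal to $p-q$, and $\langle x,p_k\rangle=\langle x,\phi\rangle/4$ for every original unknown $x$.

A *group* is a set of $g$ unknowns with a constraint $\langle x_i,x_j\rangle=0$ for every ordered pair of distinct members. The *violation* of a condition is the amount by which it fails.

**Lemma 7** Consider the vectors $x_i$ obtained in Lemma 6 from an $\epsilon$-coloring, where $g\epsilon\le1$. Let $\Gamma$ be a group.

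1. Each test has violation $O(\sqrt\epsilon)$. For a fixed combination $\phi$, the violations of its tests against the members of $\Gamma$ sum to $O(\sqrt{g\epsilon})$.
2. For $j\in\Gamma$, the numbers $|\langle x_i,x_j\rangle-\mathbf 1[i=j]|$ with $i\in\Gamma$ are each $O(\sqrt\epsilon)$, and they sum to $O(\sqrt{g\epsilon})$.

**Proof** Let $U$ and $U'$ have the rows $x_i$ and $x_i'$ for $i\in\Gamma$. The matrix $UU'^T$ has bounded diagonal entries, and its other entries are $O(\epsilon)$. So its norm is $O(1)$. Also $\|U-U'\|_F^2=O(g\epsilon)=O(1)$. From
$$\|U\|^2=\|UU^T\|\le\|UU'^T\|+\|U\|\,\|U-U'\|$$
we get $\|U\|=O(1)$. Thus for every vector $d$,
$$\sum_{i\in\Gamma}|\langle x_i,d\rangle|=O(\sqrt g\,|d|).\tag{1}$$

The relations give $p_1'+p_2'+p_3'+p_4'=\phi+d$, where $|d|=O(\sqrt\epsilon)$ and $d$ depends only on $\phi$. A test of $x_i$ against $\phi$ therefore has violation at most $O(\epsilon)+|\langle x_i,d\rangle|$. Summing with (1), and using $g\epsilon\le\sqrt{g\epsilon}$, proves the first statement.

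For the second, write $\langle x_i,x_j\rangle=\langle x_i,x_j'\rangle+\langle x_i,x_j-x_j'\rangle$ for $i\ne j$, and apply (1) with $d=x_j-x_j'$. The term $i=j$ is $O(\sqrt\epsilon)$ by Lemma 6. $\square$

## 9 Laying out a network on a grid

We first replace the nodes of a network $H$ by well-connected sets of copies, as in [16]. The *order system* of $H$ has one variable for each of the $2W$ ends of arcs, and the following constraints.

- For each arc, the variable at its tail is at most the variable at its head.
- Each variable at $s$ equals $1$, and each variable at $t$ equals $0$.
- If $\xi_1,\ldots,\xi_d$ are the variables at another node, then $\xi_i\le\xi_j$ and $\xi_j\le\xi_i$ whenever $j-i$ is a power of two.

If $t$ is not reachable from $s$, the indicator of the reachable set gives a 0–1 solution.

Let $M=2^D$ be the least power of two that is at least twice the number of constraints. Then $2W\le M=O(W\log W)$, and every variable occurs in at least one and at most $O(D)$ constraints.

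**Lemma 8** Suppose an assignment to the order system has total violation $\Phi$. For $v\ne s,t$, let $\pi(v)$ be the mean of the variables at $v$. Then the potential $\pi$ has cost $O(\Phi)$.

**Proof** Consider a node other than $s$ and $t$. For $i<j$, join $\xi_i$ to $\xi_j$ by a chain that adds the binary digits of $j-i$ in increasing order. A given link lies on at most one chain for each value of $j-i$, hence on at most $d$ chains. Therefore
$$\sum_i|\xi_i-\pi(v)|\le\frac2d\sum_{i<j}|\xi_i-\xi_j|$$
is at most twice the total violation at $v$. At $s$ and $t$, the sum on the left is the violation itself. The triangle inequality, applied to each arc, finishes the proof. $\square$

The next lemma is the main construction. Let $T=4D(D+1)+3$.

**Lemma 9** Fix $\theta>0$, and let $M$ be sufficiently large. Let $g\le h\le w$ be powers of two with
$$hw=M\qquad\text{and}\qquad g\ge2\sqrt{Th}\,M^\theta .$$
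In logarithmic space we can compute from $H$ a polynomially long list of graphs with the following properties.

1. Each graph has at least $w$ and at most $O(wD^2)$ nodes.
2. If $t$ is not reachable from $s$, some graph in the list is vector 3-colorable.
3. If $g\epsilon\le1$, an $\epsilon$-coloring of any graph in the list gives an assignment to the order system with total violation $O(D^4M\sqrt{g\epsilon})$, in which each constraint has violation $O(D^2g\sqrt\epsilon)$. The assignment can be computed in logarithmic space from the Gram matrix, given to within $\epsilon$ in each entry.

**Proof** A *position* is a $D$-bit integer. We write it as $(\alpha,\beta)$, where $\alpha<h$ consists of the high bits and $\beta<w$ of the low bits. There are $T$ *layers*, and a *cell* is a position in a layer. A cell lies in the *row* $(\text{layer},\alpha)$ and the *column* $\beta$. Three of the layers are called START, END, and ONES.

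*The routes.* Number the variables and the constraints from zero. Regard each occurrence of a variable as a packet. The packets of constraint $i$ begin at position $2i$ and, if there are two, at position $2i+1$. They lie in one row of START.

We move the packets in $D+1$ rounds, using radix sorting and monotone routing on a hypercube (see [14]). In round $j\le D$, the *key* of a packet is the $j$-th lowest bit of the number of its variable. The packets are sorted stably by key into the positions $0,1,2,\ldots$. In the last round all keys are zero, and each packet moves to the position equal to the number of its variable.

Consider two packets with the same key in some round, with origins $p,p'$ and targets $q,q'$. Then $|q-q'|\le|p-p'|$, and $q=q'$ only if they carry the same variable. For the last round this holds because the packets are already sorted and every variable occurs.

A round has $D$ steps. In step $i$, the $i$-th lowest bit of each position is replaced by that of the target. Suppose our two packets have the same position after $i$ steps. Then $|q-q'|\le|p-p'|<2^i$, while $q\equiv q'\pmod{2^i}$. So $q=q'$, and they carry the same variable.

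Each step has four layers, one for each pair of bits. A packet uses the layer named by its key and by the $i$-th bit of its position before the step. In that layer it visits its old position and then its new position. Two packets that visit a common cell have the same key and the same old position, so they carry the same variable. Finally, each packet visits its last position in END.

Thus every packet has a *route* of $O(D^2)$ cells, in which consecutive cells share a row or a column. Routes of different variables are disjoint, and all routes of one variable end in the same cell.

The position of a packet after round $j\le D$ is its rank when packets are ordered by the low $j$ bits of their variables, with ties broken by initial position. So the routes can be computed in logarithmic space.

*The vector system.* There is an unknown $a_r$ for each row $r$ and an unknown $b_\beta$ for each column $\beta$. Divide the columns, and the rows of each layer, into groups of $g$ consecutive members.

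Denote the first $g$ row vectors of ONES by $a_0,\ldots,a_{g-1}$. For every dyadic interval $J\subseteq\{0,\ldots,g-1\}$ with more than one element, there is an unknown $y_J$. Put $y_{\{\alpha\}}=a_\alpha$, and write $y$ for $y_{\{0,\ldots,g-1\}}$.

Let $\kappa=\lceil1/\theta\rceil$. Take a family of assignments of signs $\sigma_{r\beta}=\pm1$ to the cells under which the signs are uniform and $4\kappa$-wise independent. Such a family of polynomial size can be enumerated in logarithmic space [1]. Our list has one graph for each $\sigma$ in the family.

The *value* of the cell $(r,\beta)$ is $g\,\sigma_{r\beta}\langle a_r,b_\beta\rangle$. We impose the following conditions.

- (i) $\langle a_\alpha,\ y_{J'}+y_{J''}-2y_J\rangle=0$ for every $\alpha<g$ and every $J$ with halves $J',J''$.
- (ii) In ONES, the cell at $(\alpha,\beta)$ has value $g\langle a_\alpha,y\rangle$ if $\alpha<g$. Otherwise it has the same value as the cell at $(\alpha\bmod g,\beta)$.
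- (iii) Consecutive cells of a route have equal values.
- (iv) Each constraint of the order system holds for the values of its cells in START. The constant $1$ is replaced by the value of the cell of ONES at the same position.

After scaling, each condition is a test. For example, two cells in row $r$ are compared by testing $a_r$ against $2\sigma_{r\beta}b_\beta-2\sigma_{r\beta'}b_{\beta'}$. Two cells in one column are compared by testing $b_\beta$ against a combination of row vectors.

There are $O(Th)$ distinct combinations of row vectors. Indeed, a route changes only one specified bit within a layer, and it passes from a layer to one of at most four others. Conditions (ii) and (iv) add $O(h)$ more. There are $O(wD)$ combinations of column vectors, since compared columns differ in one bit. Another $O(w)$ combinations involve the $y_J$.

The system therefore has $O(wD^2)$ unknowns. We apply §8 and Lemma 6 to it, which gives the first statement.

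*A solution when $t$ is not reachable.* Fix a 0–1 solution of the order system. Let $\xi_{r\beta}$ be the value of the variable whose routes visit the cell $(r,\beta)$. Let it be $1$ in ONES and $0$ in all other cells. These numbers do not depend on $\sigma$.

For distinct columns $\beta,\beta'$ in one group, let
$$Z=\sum_r\sigma_{r\beta}\sigma_{r\beta'}\xi_{r\beta}\xi_{r\beta'}.$$
In the expansion of $\mathbb E[Z^{2\kappa}]$, only the terms in which every row occurs an even number of times survive. So $\mathbb E[Z^{2\kappa}]\le(2\kappa Th)^\kappa$, and
$$\Pr\big[\,|Z|>\sqrt{Th}\,M^\theta\,\big]\le(2\kappa)^\kappa M^{-2}.$$
There are at most $wg\le M$ such pairs. Hence for some $\sigma$ we have $|Z|\le\sqrt{Th}\,M^\theta$ for all of them. Fix this $\sigma$.

Put $Y_{r\beta}=\sigma_{r\beta}\xi_{r\beta}/g$, and let $Y_\Gamma$ consist of the columns of $Y$ in a group $\Gamma$. The absolute row sums of $Y_\Gamma^TY_\Gamma$ are at most
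$$\frac{Th+g\sqrt{Th}\,M^\theta}{g^2}\le\frac34 .$$
Therefore $I-Y_\Gamma^TY_\Gamma$ is positive semidefinite.

Take the $a_r$ to be orthonormal. Put $b_\beta=\sum_rY_{r\beta}a_r+\bar b_\beta$, where the vectors $\bar b_\beta$ of each group lie in new dimensions and have Gram matrix $I-Y_\Gamma^TY_\Gamma$. Then every group is orthonormal, and the cell $(r,\beta)$ has value $\xi_{r\beta}$.

Let $y_J$ be $|J|^{-1}\sum_{\alpha\in J}a_\alpha$ plus a fresh vector that makes its length one. Conditions (i)–(iv) now hold. This proves the second statement.

*Reading an $\epsilon$-coloring.* Take the vectors given by Lemma 6, and let $\eta=\sqrt{g\epsilon}$. Assign to each variable the value of its cell in END.

We first check the constants. Let
$$E(J)=\sum_{\alpha<g}\Big|\langle a_\alpha,y_J\rangle-\frac{\mathbf 1[\alpha\in J]}{|J|}\Big|.$$
By Lemma 7, $E(J)=O(\eta)$ for singletons, and (i) gives $E(J)\le(E(J')+E(J''))/2+O(\eta)$. After $\log_2g\le D$ levels we obtain
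$$\sum_{\alpha<g}|g\langle a_\alpha,y\rangle-1|=O(Dg\eta).\tag{2}$$

Measured in cell values, the tests of one combination against one group have total violation $O(g\eta)$, again by Lemma 7. The number of such pairs of a combination and a group in (ii)–(iv) is
$$O(Th)\cdot\frac wg+O(wD)\cdot\frac{Th}g=O(D^3M/g).$$
So the violations of (ii)–(iv) sum to $O(D^3M\eta)$.

We now compare the cells of ONES with $1$. For each column, (2) and the first part of (ii) show that the deviations in the first $g$ rows sum to $O(Dg\eta)$. Each of these rows is copied to $h/g$ rows, and the second part of (ii) has total violation $O(M\eta)$. The deviations in ONES therefore sum to $O(DM\eta)$.

The violation of a constraint by our assignment is at most the sum of three quantities: its violation in (iv), the violations of (iii) along its routes, and the deviation of its cell in ONES. A link in (iii) is used by the routes of only one variable, hence by $O(D)$ routes. The total violation is thus $O(D^4M\eta)$.

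The same argument with the individual bounds of Lemma 7 shows that each cell of ONES is within $O(Dg\sqrt\epsilon)$ of $1$. It also shows that each of the $O(D^2)$ links of a route changes the value by $O(g\sqrt\epsilon)$. So each constraint has violation $O(D^2g\sqrt\epsilon)$.

Finally, the value of a cell is $g/2$ times a signed sum of four entries of the Gram matrix. Errors of $\epsilon$ in those entries change it by $O(g\epsilon)$, which affects neither bound. $\square$

## 10 The lower bound for VECTOR COLORING

We prove the second part of Theorem 2. A solver for $c>1/2$ is also a solver for $c=1/2$, so we may assume that $c\le1/2$ and $\delta\le1$. Suppose a polynomial-time solver for vector 3-colorable graphs uses space $O(n^{1+2c-\delta})$.

Let $\theta>0$ be a constant, sufficiently small in terms of $c$ and $\delta$. Given a large network, put
$$a=\frac{1+6\theta}{1+2c},\qquad w=2^{\lceil aD\rceil},\qquad h=M/w.$$
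Let $g$ be the least power of two that is at least $2\sqrt{Th}\,M^\theta$. Thus $h=\Theta(M^{1-a})$ and $g=\tilde O(M^{(1-a)/2+\theta})$. For small $\theta$ we have $1/2<a<1$ and $\theta<(1-a)/2$. Hence $g\le h\le w$, and Lemma 9 applies.

Each graph in the list has $n\ge w$ nodes, so $\epsilon=n^{-c}\le M^{-ac}$. Therefore
$$g\epsilon=\tilde O\big(M^{(1-a)/2+\theta-ac}\big)=\tilde O(M^{-2\theta}).$$

Run the solver on each graph in turn. Convert its output to a potential by Lemmas 9 and 8, keeping $O(\log W)$ bits of each value. Print the potential of least cost.

If $t$ is not reachable from $s$, one of the graphs is vector 3-colorable, and the solver's output on it describes an $\epsilon$-coloring. The printed potential then has cost
$$O(D^4M\sqrt{g\epsilon})=\tilde O(W^{1-\theta})\le W^{1-\theta/2}.$$

Apart from the solver, the computation uses logarithmic space. Since $n=\tilde O(M^a)$ and $1+2c\le2$, the solver uses space
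$$\tilde O\big(M^{a(1+2c-\delta)}\big)\le\tilde O\big(M^{(1+6\theta)(1-\delta/2)}\big)=O(W^{1-\delta/4}).$$
By Lemma 4, the reachability hypothesis is false. $\square$

## 11 The lower bound for the optimal value

We prove Theorem 3. We may assume that $c,\delta\le1$. Suppose the two kinds of graphs can be distinguished in polynomial time and space $O(n^{1+c-\delta})$.

Let $\theta$ be a sufficiently small constant and $\lambda=\lceil N^\theta\rceil$. To answer a distance query with $j\le\lambda$, form the layered network of Lemma 4. For this network $N\le M=\tilde O(N^{1+\theta})$. Choose $w,h,g$ as in §10, but with $a=(1+6\theta)/(1+c)$. Again $g\le h\le w$, and now
$$g\sqrt\epsilon=\tilde O\big(M^{(1-a-ac)/2+\theta}\big)=\tilde O(M^{-2\theta}).$$

If $t$ is not reachable from $s$, some graph in the list of Lemma 9 is vector 3-colorable.

If $t$ is reachable, a path of at most $\lambda$ arcs gives a chain of $O(\lambda D)$ constraints in the order system. The chain leads from a variable required to be $1$ to a variable required to be $0$, so its violations sum to at least one. An $\epsilon$-coloring would make this sum $O(\lambda D^3g\sqrt\epsilon)=\tilde O(M^{-\theta})$, which is less than one for large $N$. So no graph in the list has an $\epsilon$-coloring.

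Running the distinguishing algorithm on every graph in the list therefore answers the query. The space used is $\tilde O(M^{(1+6\theta)(1-\delta/2)})=O(N^{1-\delta/4})$. By Lemma 3, the reachability hypothesis is false. $\square$
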